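\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Erg}{\mathcal{E}}
\newcommand{\PT}{\mathcal{P}(\Theta)}
\newcommand{\Tad}{\Theta_{\mathrm{ad}}}
\newcommand{\Pn}{\hat P_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Completeness and Incompleteness of GVI]{Completeness and Incompleteness of Generalised Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

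\begin{document}

\begin{abstract}
We ask whether Generalised Variational Inference (GVI) with a given additive loss can match every other procedure for that loss. The answer depends on the dependence in the data.

Consider all stationary ergodic processes whose marginal density is bounded above and away from zero. Let the loss be integrable and continuous in the observation. Let it be either non-negative, lower semi-continuous and coercive in the hypothesis, or a negative log-likelihood whose empirical minimum is attained. If any procedure is consistent for all these processes, then so is the total variation GVI posterior over the admissible hypotheses, for every prior. This posterior also inherits, with the same constant, every asymptotic bound on the procedure's excess risk that is continuous in the empirical measure and holds whatever the dependence. No uniform convergence is assumed.

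For independent data the answer is negative. We construct a bounded Borel loss that is learnable at rate $\sqrt{\log n/n}$ uniformly over all distributions. Yet every GVI posterior with a Borel penalty has, under some fixed distribution, the largest possible risk at every sample size. This holds for all divergences, priors and variational families, even if the learning rate is chosen from the data. In a second example the loss is continuous on a compact space, the same rate is attainable, and no GVI posterior with deterministic inputs is uniformly consistent.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that a statistician doubts her prior, doubts her model, and knows little about the dependence among her observations $X_1,X_2,\dots$. Generalised Variational Inference \cite{KJD} offers her a large family of updating rules. She picks a divergence $D$, a prior $\Pi$, a variational family $\Q$ and a learning rate $\beta>0$, and reports
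\begin{equation}\label{eq:gvi}
Q_n\in\operatorname*{arg\,min}_{Q\in\Q}\bigl\{nJ_{L_n}(Q)+\beta^{-1}D(Q:\Pi)\bigr\},
\end{equation}
where $L_n(\theta)=n^{-1}\sum_{i\le n}\ell(\theta,X_i)$ and $J_f(Q)=\int f\,dQ$. Bayesian and Gibbs posteriors \cite{BHW} and their variational approximations are all of this form.

Mildner, Giampouras and Damoulas \cite{MGD} asked when such a posterior is consistent for every prior, and how fast it converges. They were motivated by the inconsistent Bayes posteriors of Diaconis and Freedman \cite{DF}. They showed that a bounded divergence suffices if the empirical loss separates the suboptimal hypotheses from the optimal ones by a margin. That hypothesis already makes empirical risk minimisation consistent. It leaves open whether a bounded divergence gives something away, since another procedure might succeed where the hypothesis fails. It also leaves open whether the freedom in \eqref{eq:gvi} is always enough to remove an inconsistency. Both are questions of \emph{completeness}: can GVI do whatever can be done?

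We answer this question in two settings, and the answers are opposite.

Under unspecified ergodic dependence, a single bounded divergence is complete. Theorem~\ref{thm:complete} shows, under Assumptions~\ref{asp:loss} and~\ref{asp:type}, that the total variation posterior is consistent for \emph{every} prior as soon as \emph{some} procedure is consistent. In particular, consistency of Bayes for one prior implies consistency of this posterior for all priors. The theorem also determines which rates, expressed through the empirical measure, a consistent procedure can guarantee. The total variation posterior attains all of them at once, with no loss in the constant. This covers problems in which the separation hypothesis of \cite{MGD} fails, and it becomes false if total variation is replaced by the squared Hellinger distance.

Under independence, the whole of GVI is incomplete. Theorem~\ref{thm:DF} gives a problem that a simple estimator solves at a nearly parametric rate, and in which an inconsistency of Diaconis--Freedman type occurs for every measurable choice of $(D,\Pi,\Q)$ and every learning rate. Theorem~\ref{thm:uniform} shows that uniform consistency can fail for all of GVI even when the hypothesis space is compact and the loss is continuous. Throughout, the loss in \eqref{eq:gvi} is the one that defines the risk, as in \cite{MGD}.

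Earlier asymptotic results for GVI and Gibbs posteriors analyse a given posterior \cite{Kno,MGD,NWGA}. Mildner \cite{Mil} obtains contraction rates for Gibbs posteriors under general dependence, assuming prior mass and deviation conditions. For ergodic data, Adams and Nobel \cite{AN} and Nobel \cite{Nob99} proved that no procedure is universally consistent for density estimation, regression or classification. Van Handel \cite{vH} characterised the bounded separable classes for which the ergodic theorem is always uniform, and \cite{Nob06,Rya} study tests between families of ergodic processes. These works do not compare the rates of one rule with those of all others. Our proof follows the diagonal strategy of \cite{AN}. Its conclusion is a statistical relative of Bakushinskii's theorem \cite{Bak} that an ill-posed problem cannot be regularised without knowledge of the noise level.

For independent data, Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} showed that regularisation can succeed where empirical risk minimisation fails. Regularisation is known to be nearly universal in online convex optimisation with symmetric constraint sets \cite{SST}. Penalties on distributions over hypotheses suffice for proper learning when the law of the covariates is known \cite{ADDST}. Daniely and Shalev-Shwartz \cite{DS} found classes that can only be learned by leaving the hypothesis space. Our obstruction is different, because our successful estimators take values in the hypothesis space.

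Section~\ref{sec:prelim} sets out notation and assumptions, and Section~\ref{sec:main} states the main results. Section~\ref{sec:ext} contains a finite sample bound and two extensions, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proofs} contains the proofs. We conclude in Section~\ref{sec:end}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The sample space $\Xi$ and the hypothesis space $\Theta$ are Polish, and $\ell:\Theta\times\Xi\to\R$ is Borel. We write $\ell_\theta=\ell(\theta,\cdot)$, $\ell_Q=\int\ell_\theta\,Q(d\theta)$ and $\mu g=\int g\,d\mu$. For a probability measure $\mu$ on $\Xi$ and $K\in\N$, let
\[
L_\mu(\theta)=\mu\ell_\theta,\qquad L^K_\mu(\theta)=\mu(\ell_\theta\wedge K).
\]
A function evaluated at a set denotes its infimum over that set. The empirical measure is $\Pn$, so that $L_n=L_{\Pn}$. The law of the process is $P_0$ and its one-dimensional marginal is $P$. We put $L=L_P$ and
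\[
N_\eps(\mu)=\{\theta:L_\mu(\theta)\le L_\mu(\Theta)+\eps\},\qquad N_\eps=N_\eps(P),\qquad\eps\ge0 .
\]

Fix a reference probability measure $\lambda$ on $\Xi$ with full support. Let $\M$ be the set of probability measures whose $\lambda$-density is bounded above and away from zero, with bounds that may depend on the measure. We give $\M$ the weakest topology $\tau$ in which $\mu\mapsto\mu g$ is continuous for every $g\in L^1(\lambda)$. The set of stationary ergodic laws with marginal $\mu$ is $\Erg(\mu)$.

A \emph{penalty} is any function $R:\PT\to[0,\infty]$ that is not identically infinite. Every objective \eqref{eq:gvi} that is finite somewhere has the form
\begin{equation}\label{eq:pen}
Q\mapsto nJ_{L_n}(Q)+\beta^{-1}R(Q),
\end{equation}
with $R=D(\cdot:\Pi)$ on $\Q$ and $R=\infty$ elsewhere. This penalty is Borel when $D$ is lower semi-continuous and $\Q$ is closed, as in \cite{MGD}.

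\subsection{Assumptions}
The results on dependent data use two assumptions.

\begin{assumption}\label{asp:loss}
Each $\ell_\theta$ is continuous and $\lambda$-integrable, and $L_\mu(\Theta)>-\infty$ for every $\mu\in\M$.
\end{assumption}

\begin{assumption}\label{asp:type}
One of the following holds.
\begin{enumerate}
\item[(C)] $\ell\ge0$, and $\ell(\cdot,x)$ has compact sublevel sets for every $x$.
\item[(L)] $\ell_\theta=-\log p_\theta$ for probability densities $p_\theta$ with respect to $\lambda$, and $L_n$ attains its infimum for every sample of every size.
\end{enumerate}
\end{assumption}

Case (C) is the lower semi-continuous and coercive setting of \cite{MGD}. Case (L) needs no compactness and no continuity in $\theta$. In both cases $\inf_\theta\ell(\theta,x)>-\infty$ for every $x$.

\subsection{Consistency and Rates under Unspecified Dependence}
A \emph{procedure} is a sequence of universally measurable maps $\widehat Q_n:\Xi^n\to\PT$. This includes posteriors, point estimators and randomised estimators.

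\begin{definition}
A procedure is \emph{consistent} if $\widehat Q_nN_\eps(\mu)\to1$ in $P_0$-probability for all $\mu\in\M$, $P_0\in\Erg(\mu)$ and $\eps>0$.
\end{definition}

The marginal ranges over all of $\M$, so the model is allowed to be misspecified.

Ergodic averages can converge arbitrarily slowly \cite{Kre}. We therefore express a rate through the accuracy of the empirical measure, which converts any information on the dependence into a rate in $n$.

\begin{definition}\label{def:rate}
Let $h_1,h_2,\dots$ be real Borel $\lambda$-integrable functions. A \emph{gauge} is a function $\psi\ge0$, defined on the probability measures that integrate every $h_j$, such that $\psi(\mu_k)\to\psi(\mu)$ whenever $\mu_kh_j\to\mu h_j$ for all $j$. A procedure \emph{has rate $\psi$ at $P$} if there is a deterministic sequence $0\le r_n\to0$ such that
\[
\widehat Q_nN_{\psi(\Pn)+r_n}\to1\quad\text{in $P_0$-probability, for every }P_0\in\Erg(P).
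\]
\end{definition}

Constants are gauges. So is $\omega(d(\cdot,P))$, where $\omega\ge0$ is continuous and $d$ metrises weak convergence. The next condition is deterministic, in the spirit of the moduli of continuity in \cite{DL}.

\begin{definition}\label{def:stable}
The loss is \emph{$\psi$-stable at $P$} if $P$ has a $\tau$-neighbourhood $U\subset\M$ such that
\begin{equation}\label{eq:stable}
L^K_\mu(N_\eps)\le L_\mu(\Theta)\qquad\text{for all }\mu\in U,\ \eps>\psi(\mu),\ K\in\N .
\end{equation}
\end{definition}

In case (C), Lemma~\ref{lem:basic} shows that \eqref{eq:stable} says exactly that $L_\mu$ has a minimiser in $N_{\psi(\mu)}$ for each $\mu\in U$.

\subsection{The Total Variation Posterior}
In case (C), call $\theta$ \emph{admissible} if every $Q\in\PT$ with $\ell_Q\le\ell_\theta$ $\lambda$-a.e.\ satisfies $\ell_Q=\ell_\theta$ $\lambda$-a.e. Let $\Tad$ be the set of admissible hypotheses. It does not depend on the data, the prior or the marginal. In case (L) we put $\Tad=\Theta$.

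A \emph{total variation posterior} is a solution of \eqref{eq:gvi} with learning rate $\beta_n$ and
\[
D(Q:\Pi)=\sup_A|QA-\Pi A|,\qquad\Q=\{Q\in\PT:Q\Tad=1\}.
\]
The prior is any element of $\PT$. This divergence was proposed in \cite[Section~5.2]{MGD}.

\begin{proposition}\label{prop:form}
Make Assumptions~\ref{asp:loss} and~\ref{asp:type}. A total variation posterior exists for every sample and can be chosen universally measurably. Every total variation posterior has the form $Q_n=Q'+Q''$, where $Q'\le\Pi$ is concentrated on $\{L_n\le L_n(\Theta)+(n\beta_n)^{-1}\}$ and $Q''$ is concentrated on the admissible minimisers of $L_n$.
\end{proposition}

Westerhout and Nguyen \cite{WN} solve \eqref{eq:gvi} for general $f$-divergences among measures dominated by the prior. Here it matters that $Q''$ may be singular to the prior.

\section{Main Results}\label{sec:main}

Our first result compares the total variation posterior with all other procedures.

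\begin{theorem}\label{thm:complete}
Make Assumptions~\ref{asp:loss} and~\ref{asp:type}. Fix $P\in\M$ and a gauge $\psi$, and consider the following statements.
\begin{enumerate}
\item[(a)] Some consistent procedure has rate $\psi$ at $P$.
\item[(b)] The loss is $\psi$-stable at $P$.
\item[(c)] For every prior $\Pi$, every sequence with $n\beta_n\to\infty$ and every $P_0\in\Erg(P)$, it holds $P_0$-a.s.\ that all sequences of total variation posteriors satisfy
\[
Q_nN_{\psi(\Pn)}\to1 .
\]
\end{enumerate}
Then $\mathrm{(a)}\Rightarrow\mathrm{(b)}\Rightarrow\mathrm{(c)}$, and the first implication needs only Assumption~\ref{asp:loss}.

Moreover, suppose that a consistent procedure exists. Then the total variation posterior is almost surely consistent for every prior whenever $n\beta_n\to\infty$, and the three statements are equivalent.
\end{theorem}

The posterior in (c) does not depend on $\psi$ or on $P$. It therefore attains every attainable rate simultaneously. The remainder $r_n$ disappears, and convergence in probability becomes almost sure convergence. In this setting, robustness to all priors in the sense of \cite[Definition~1]{MGD} costs nothing in consistency or in rate.

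The reason is that an ergodic process with marginal $P$ can imitate a nearby marginal $\mu$ for as long as it likes. A consistent procedure must eventually move to the near-minimisers of $L_\mu$, whatever its regularisation. It therefore cannot be more stable than those minimisers are.

With independent data such imitation is impossible, and regularisation does help. One might hope that a suitable penalty then always matches the best procedure. It does not.

\begin{theorem}\label{thm:DF}
There are Polish spaces $\Xi$ and $\Theta$, a Borel loss with values in $[0,1]$, and distributions $P_u$ on $\Xi$, indexed by a probability space $(\mathbb A,\mathfrak m)$ and satisfying $L_{P_u}(\Theta)=0$, with the following properties.
\begin{enumerate}
\item[(i)] There are estimators $\hat\theta_n:\Xi^n\to\Theta$ such that, for i.i.d.\ data from any distribution $P$ on $\Xi$ and all $n\ge2$,
\begin{equation}\label{eq:learn}
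\E\bigl[L(\hat\theta_n)\bigr]-L(\Theta)\le4\sqrt{\frac{\log n}{n}} .
\end{equation}
\item[(ii)] Let $\mathcal R$ be any countable set of Borel penalties. For $\mathfrak m$-almost every $u$, the following holds almost surely for i.i.d.\ data from $P_u$. For all $n\ge1$, $R\in\mathcal R$ and $\beta>0$, every minimiser $Q$ of \eqref{eq:pen} has $J_L(Q)=1$.
\end{enumerate}
\end{theorem}

Part (ii) allows the divergence, prior and variational family to change with $n$, or to be selected by the data from a countable list. The learning rate may be chosen by an oracle. The posterior still puts all of its mass on the worst hypotheses, at every sample size.

Theorem~\ref{thm:DF} makes no claim of continuity for the loss. Regularity does not restore completeness if we ask for guarantees that are uniform in the distribution.

\begin{theorem}\label{thm:uniform}
There are a countable discrete space $\Xi$, a compact metric space $\Theta$ and a continuous loss with values in $[0,1]$ with the following properties.
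\begin{enumerate}
\item[(i)] Some estimators satisfy \eqref{eq:learn} for i.i.d.\ data from every $P$.
\item[(ii)] Fix $n\ge1$, $\beta>0$ and any penalty $R$, and suppose that $Q_n$ minimises \eqref{eq:pen} for each sample. Then, for i.i.d.\ data,
\[
\sup_P\ \bigl\{\E[J_L(Q_n)]-L(\Theta)\bigr\}=1 .
\]
\end{enumerate}
\end{theorem}

Since $\Xi$ is countable and the loss is bounded, $\sup_\theta|L_n(\theta)-L(\theta)|\to0$ a.s.\ for each fixed $P$. This loss thus meets the conditions of \cite[Theorem~2]{MGD}. The minimax excess risk is at most $4\sqrt{\log n/n}$, but the worst-case excess risk of GVI does not decrease at all.

\section{Finite Sample Bound and Extensions}\label{sec:ext}

\subsection{A Finite Sample Bound}
The implication from (b) to (c) rests on a bound that uses neither stationarity nor ergodicity. After shrinking the neighbourhood in Definition~\ref{def:stable}, we may assume that
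\begin{equation}\label{eq:U}
U=\Bigl\{\mu\in\M:\max_{j\le d}|\mu g_j-Pg_j|<1\Bigr\}
\end{equation}
for real Borel $\lambda$-integrable functions $g_1,\dots,g_d$.

\begin{proposition}\label{prop:finite}
Make Assumptions~\ref{asp:loss} and~\ref{asp:type}, and suppose that \eqref{eq:stable} holds on the set \eqref{eq:U}. Let $X_1,\dots,X_n$ each have law $P$, with any dependence. Almost surely on the event $\{\max_j|\Pn g_j-Pg_j|<1\}$, every admissible minimiser of $L_n$ lies in $N_{\psi(\Pn)}$. On the same event, for every prior, every total variation posterior satisfies
\begin{equation}\label{eq:finite}
Q_nN_{\psi(\Pn)}^c\le\Pi\bigl\{\theta\notin N_0:L_n(\theta)\le L_n(\Theta)+(n\beta_n)^{-1}\bigr\}.
\end{equation}
\end{proposition}

\subsection{Deterministic Rates}
The rates in \cite[Theorem~3]{MGD} are deterministic sequences, obtained under a condition on the process. Taking $\psi=0$ in Theorem~\ref{thm:complete} shows that some such condition is needed by every procedure, except in degenerate problems.

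\begin{corollary}
Make Assumptions~\ref{asp:loss} and~\ref{asp:type}, and let $P\in\M$ and $0\le r_n\to0$. Suppose that a consistent procedure satisfies $\widehat Q_nN_{r_n}\to1$ in probability for every $P_0\in\Erg(P)$. Then $Q_nN_0\to1$ a.s.\ for every such $P_0$, every prior and every sequence with $n\beta_n\to\infty$.
\end{corollary}

\subsection{Tests between Marginals}
The implication from (a) to (b) rests on a statement that does not involve the loss. Call $\B\subset\M$ \emph{open under trimming} if, whenever $\mu\in\B$ and $\mu_k\in\M$ satisfy $\mu_k\le(1+\eta_k)\mu$ with $\eta_k\to0$, we have $\mu_k\in\B$ for all large $k$. The densities of such $\mu_k$ are uniformly bounded and converge in $L^1$, so $\mu_k\to\mu$ in $\tau$. In particular, $\tau$-open sets are open under trimming.

\begin{proposition}\label{prop:test}
Let $\B\subset\M$ be open under trimming and let $P\in\M$ lie in its $\tau$-closure. Let $a_n:\Xi^n\to[0,1]$ be universally measurable, with $\E a_n\to0$ under every stationary ergodic law whose marginal is in $\B$. Then there is $P_0\in\Erg(P)$ under which $a_n\to0$ almost surely along a deterministic subsequence.
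\end{proposition}

\section{Illustrative Examples}\label{sec:ex}

\subsection{A Rate with a Sharp Constant}
Let $\Xi=\Theta=[0,1]$ and $\ell(\theta,x)=|x-\theta|$, and let $\lambda=P$ be uniform. The excess risk of $\frac12+s$ is $s^2$. If $\mu$ has median $\frac12+s$, comparing distribution functions gives $d_K(\mu,P)\ge|s|$ and $W_1(\mu,P)\ge s^2/2$, where $d_K$ and $W_1$ are the Kolmogorov and Wasserstein distances. Both are weakly continuous in $\mu$, because $P$ is uniform. Theorem~\ref{thm:complete} therefore gives the rate
\[
\min\{d_K(\Pn,P)^2,\ 2W_1(\Pn,P)\}
\]
for every prior. For independent data the first term is of order $1/n$.

No consistent procedure has rate $cW_1(\cdot,P)$ with $c<2$. To see this, take $U$ as in \eqref{eq:U} and put $G=\sum_j|g_j|$. Since $G$ is integrable, there are Lebesgue points $\frac12+s$ of $G$ with both $s>0$ and $sG(\frac12+s)$ arbitrarily small. Form $\mu$ by moving a fraction $1-\delta^2$ of the mass of $(\frac12-\delta,\frac12+s)$ uniformly onto $(\frac12+s,\frac12+s+\delta)$. For such $s$ and small $\delta$, we have $\mu\in U$ and the median of $\mu$ exceeds $\frac12+s$. As $W_1(\mu,P)\to s^2/2$ when $\delta\to0$, statement (b) fails.

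\subsection{The Choice of Divergence}
Let $\Xi=\{0,1\}^\N$ with the fair coin measure $\lambda$, and let $\Theta=\N\cup\{\infty\}$ be the one-point compactification. Let $T_j$ be the set of sequences whose first zero is in position $j$. Put
\[
\ell(\infty,x)=1,\qquad\ell(j,x)=1+x_j+4^{-j}\bigl(1-2\cdot\one_{T_j}(x)\bigr).
\]
Assumption~\ref{asp:loss} and (C) hold. All hypotheses are admissible, since $j$ is the unique minimiser of the loss on $T_j$ and $\infty$ is the unique minimiser of $L_\lambda$.

Given $P\in\M$, choose $j_0$ with $P(\bigcup_{j>j_0}T_j)<\frac12$. For $\mu$ in a $\tau$-neighbourhood of $P$, every $j>j_0$ has $L_\mu(j)>L_\mu(\infty)$. Only finitely many hypotheses compete there, so (b) holds for every positive constant gauge. Hence the total variation posterior is consistent for every prior.

Now let the data be i.i.d.\ from $\lambda$, so that $L(\Theta)=1$ and $L(\N)\ge\frac32$. For each $n$ there are a.s.\ infinitely many coordinates $j$ at which all $n$ observations vanish. These satisfy $L_n(j)\le1+4^{-j}$. Thus $L_n(\N)\le1$, and both uniform convergence and the separation hypothesis of \cite{MGD} fail.

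Take the prior $\Pi\{j\}=2^{-j}$ and the divergence $1-\sum_j\sqrt{Q\{j\}\Pi\{j\}}$, which is the squared Hellinger distance. Moving mass $s$ from $\infty$ to one of the coordinates just described changes the objective by at most $s(n4^{-j}-\beta^{-1}2^{-j/2-1})$. This is negative for large $j$. So the Hellinger posterior gives no mass to $\infty$, for any $n$ and $\beta$. Boundedness of the divergence is therefore not enough for Theorem~\ref{thm:complete}.

\subsection{Normal Mixtures}
Let $\Theta$ parametrise the two-component normal mixtures on $\R$ with free weights, means and variances. Let $\ell$ be the negative logarithm of the Lebesgue density, and let $\lambda=P$ be a member of the model that is not itself normal. Assumption~\ref{asp:loss} holds. The likelihood is unbounded, and a prior on the variances is a standard remedy. Under unspecified dependence and misspecification, no procedure is consistent.

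Indeed, for small $\eps$ the component variances are bounded away from zero on $N_\eps$. Otherwise some mixtures would converge to $P$ in total variation while one component collapsed. That component's weight would vanish, and $P$ would be normal. Thus $L^K_\mu(N_\eps)$ is bounded below uniformly in $\mu$ and $K$.

Given $U$ as in \eqref{eq:U}, choose a set $A$ with $PA>0$ on which all $g_j$ are bounded. For some $t>0$, the measure $\mu=(1-t)P+tP(\cdot\mid B)$ lies in $U$ for every $B\subset A$ with $PB>0$. If $B$ has diameter at most $s$ and $b\in B$, the mixture $\frac12N(b,s^2)+\frac12N(0,1)$ has $\mu$-risk at most $t\log s+O(1)$. Letting $s\to0$ shows that (b), and hence (a), fails for the constant gauge $\eps/2$.

\section{Proofs}\label{sec:proofs}

\subsection{Existence and Form of the Total Variation Posterior}

\begin{lemma}\label{lem:basic}
Make Assumption~\ref{asp:loss} and suppose that \textup{(C)} holds. For $\mu,P\in\M$, the function $L_\mu$ has compact sublevel sets and $\sup_KL_\mu^K(N_\eps)=L_\mu(N_\eps)$. The set $\Tad$ is Borel and contains a minimiser of every $L_n$.
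\end{lemma}

\begin{proof}
By Fatou's lemma, $L_\mu$ and $L^K_\mu$ are lower semi-continuous. If $(\theta_k)$ has no convergent subsequence, then $\ell(\theta_k,x)\to\infty$ for every $x$, so $L_\mu(\theta_k)\to\infty$. The sublevel sets are therefore compact. Let $a=\sup_KL^K_\mu(N_\eps)$. The sets $N_\eps\cap\{L_\mu^K\le a\}$ are compact, non-empty and decreasing in $K$. A common point has $L_\mu\le a$, which proves the identity.

For $k\in\N$ consider the Borel set
\[
\{(\theta,Q):\lambda(\ell_Q-\ell_\theta)^+=0,\ \lambda\ell_Q\le\lambda\ell_\theta-1/k\}.
\]
For fixed $\theta$ its section is closed, by Fatou's lemma and the lower semi-continuity of $Q\mapsto\ell_Q(x)$. The section is tight because $L_\lambda$ has compact sublevel sets. A Borel set with compact sections has a Borel projection \cite[Theorem~18.18]{Kec}. The union of these projections is $\Theta\setminus\Tad$.

Finally, let $\theta$ minimise $L_\lambda$ over the non-empty compact set $F$ of minimisers of $L_n$, and suppose that $\ell_Q\le\ell_\theta$ a.e. The function $\ell_Q$ is lower semi-continuous, so $\{\ell_Q>\ell_\theta\}$ is open and null, hence empty. Thus $J_{L_n}(Q)\le L_n(\Theta)$ and $QF=1$. It follows that $\lambda\ell_Q\ge\lambda\ell_\theta$, so $\ell_Q=\ell_\theta$ a.e.
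\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
Put $c=\beta_n^{-1}$ and $e=n(L_n-L_n(\Theta))\ge0$. For $Q\in\Q$ let $Q'=Q\wedge\Pi$ and $Q''=Q-Q'$. The divergence equals $1-Q'\Theta$. After subtracting $nL_n(\Theta)$, the objective is
\[
c+\int(e-c)\,dQ'+\int e\,dQ''\ \ge\ c-\int_{\Tad}(c-e)^+\,d\Pi .
\]
Let $B=\Tad\cap\{e<c\}$ and let $\hat\theta$ be an admissible minimiser of $L_n$. The measure $\Pi|_B+(1-\Pi B)\delta_{\hat\theta}$ attains the lower bound. Every minimiser therefore attains it, which forces $Q'\{e>c\}=0$ and $Q''\{e>0\}=0$.

As a function of the sample, $L_n(\Theta)$ is an infimum of continuous functions and hence Borel. So the set of pairs consisting of a sample and an admissible minimiser is Borel. The Jankov--von Neumann theorem \cite[Theorem~18.1]{Kec} gives a universally measurable choice of $\hat\theta$.
\end{proof}

\subsection{From Stability to Rates}
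We first show that an admissible hypothesis outside $N_\eps$ beats all of $N_\eps$ under some marginal.

\begin{lemma}\label{lem:expose}
Make Assumptions~\ref{asp:loss} and~\ref{asp:type}. If $\eps>0$ and $\theta\in\Tad\setminus N_\eps$, then $L_\nu^K(N_\eps)>L_\nu(\theta)$ for some $\nu\in\M$ and $K\in\N$.
\end{lemma}

\begin{proof}
In case (C), suppose the contrary. By Lemma~\ref{lem:basic}, $L_\nu(N_\eps)\le L_\nu(\theta)$ for all $\nu\in\M$. The function $(Q,\nu)\mapsto\nu(\ell_Q-\ell_\theta)$ on $\mathcal P(N_\eps)\times\M$ is finite and affine in each argument. It is lower semi-continuous in $Q$, and $\mathcal P(N_\eps)$ is compact. Under these conditions the minimum over $Q$ and the supremum over $\nu$ commute \cite{Fan}. So some $Q\in\mathcal P(N_\eps)$ has $\nu(\ell_Q-\ell_\theta)\le0$ for all $\nu\in\M$, that is, $\ell_Q\le\ell_\theta$ a.e. Admissibility gives $L(\theta)=J_L(Q)\le L(\Theta)+\eps$, a contradiction.

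In case (L), let $\delta=\inf_{\vartheta\in N_\eps}(2-2\lambda\sqrt{p_\theta p_\vartheta})$. If $\delta=0$, there are $\vartheta_k\in N_\eps$ with $p_{\vartheta_k}\to p_\theta$ in $L^1(\lambda)$ and a.e. Fatou's lemma under $P$, applied to $p_{\vartheta_k}-\log p_{\vartheta_k}\ge0$, then gives $L(\theta)\le\liminf_kL(\vartheta_k)$. This is impossible, so $\delta>0$.

For $\vartheta\in N_\eps$ put $q=p_\vartheta\vee e^{-K}$, so that $\ell_\vartheta\wedge K-\ell_\theta=\log(p_\theta/q)$. Let $w=p_\theta\wedge C$. The inequality $\log s\ge2-2s^{-1/2}$ gives
\[
\lambda[w\log(p_\theta/q)]\ge2\lambda w-2\lambda\sqrt{p_\theta q}\ge\delta-2(1-\lambda w)-2e^{-K/2}.
\]
For large $C$ and $K$ this is at least $\delta/2$, uniformly in $\vartheta$. By Jensen's inequality, $\lambda\log(p_\theta/q)\ge-\lambda\ell_\theta-\log2$. We may therefore take $\nu$ proportional to $(w+\eta)\lambda$ for small $\eta>0$.
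\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Stability concerns measures in $\M$, so we must approximate the empirical measure by such measures.

For $K\in\N$ and rational $\eps>0$, let $W_{K,\eps}=L^K_{\Pn}(N_\eps)$. This is finite, and it is Borel because it is an infimum of continuous functions of the sample. Let $Y$ be the vector that lists the sample, all $\Pn g_j$, all $\Pn h_j$ from Definition~\ref{def:rate}, and all $W_{K,\eps}$. It takes values in the Polish space $\Xi^n\times\R^\N$, so it lies a.s.\ in the support of its law. Fix a sample for which this holds and $\max_j|\Pn g_j-Pg_j|<1$. Write $y$ for its value of $Y$ and $\hat P$ for its empirical measure.

Suppose that an admissible minimiser $\theta$ of $L_{\hat P}$ lies outside $N_{\psi(\hat P)}$. Then $\theta\notin N_\eps$ for some rational $\eps>\psi(\hat P)$. By Lemma~\ref{lem:expose} there are $\nu\in\M$ and $\gamma>0$ with $L^K_\nu(N_\eps)\ge L_\nu(\theta)+\gamma$ for all large $K$. Choose $t\in(0,1)$ so small that $(1-t)\hat P+t\nu$ satisfies the inequalities in \eqref{eq:U} and has gauge less than $\eps$.

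Let $E_m$ be the event that $Y$ is within distance $1/m$ of $y$. It has positive probability. Put
\[
\pi_m=\E[\Pn\mid E_m],\qquad\mu_m=(1-t)\pi_m+t\nu .
\]
Since $\pi_m\le P/\Pr(E_m)$, we have $\mu_m\in\M$. The conditional mean given $E_m$ of a continuous function of $Y$ tends to its value at $y$. Hence $\pi_mg_j\to\hat Pg_j$, $\pi_mh_j\to\hat Ph_j$ and $L_{\pi_m}(\theta)\to L_{\hat P}(\theta)$. Also
\[
L^K_{\pi_m}(N_\eps)\ge\E[W_{K,\eps}\mid E_m]\to L^K_{\hat P}(N_\eps).
\]
For large $m$ we thus have $\mu_m\in U$ and $\psi(\mu_m)<\eps$, so \eqref{eq:stable} gives $L^K_{\mu_m}(N_\eps)\le L_{\mu_m}(\theta)$. Letting $m\to\infty$, we obtain for all large $K$
\[
(1-t)L^K_{\hat P}(N_\eps)+t\gamma\le(1-t)L_{\hat P}(\theta).
\]
Let $b\le0$ bound all losses from below at the $n$ sample points. Then $L^K_{\hat P}\ge\min\{L_{\hat P},K/n+b\}$, so $L^K_{\hat P}(N_\eps)=L_{\hat P}(N_\eps)$ for large $K$. It follows that $L_{\hat P}(N_\eps)<L_{\hat P}(\theta)$, contradicting minimality.

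This proves the first assertion. The bound \eqref{eq:finite} now follows from Proposition~\ref{prop:form}.
\end{proof}

\subsection{Construction of an Ergodic Process}
We prove Proposition~\ref{prop:test} in three steps. First we write $P$, up to a small remainder, as a mixture of nearby members of $\B$. Next we realise infinitely many such mixtures through almost independent labels. Finally we let each label persist for a long time.

\begin{lemma}\label{lem:pack}
Let $\B$ and $P$ be as in Proposition~\ref{prop:test}. For every $\tau$-open $V\ni P$ and $\kappa\in(0,1)$, there are $\mu_1,\dots,\mu_r\in\B\cap V$ and $w_1,\dots,w_r>0$ with $\sum_iw_i=1-\kappa$ and $\sum_iw_i\mu_i\le P$.
\end{lemma}

\begin{proof}
Put $c=(1-\kappa)^{-1}$, and let $\mathcal C\subset L^\infty(P)$ be the convex hull of the densities $d\mu/dP$ with $\mu\in\B\cap V$. If the claim fails, then $\mathcal C$ misses the open convex set $\{f:\operatorname{ess\,sup}f<c\}$. The Hahn--Banach theorem gives a non-zero continuous functional $\Lambda$ separating the two. The open set is closed under subtraction of non-negative functions, so $\Lambda$ is positive. Normalising $\Lambda1=1$, we have $\Lambda\ge c$ on $\mathcal C$.

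By the Yosida--Hewitt decomposition \cite{YH}, $\Lambda f=P(gf)+\Lambda_sf$. Here $0\le g\in L^1(P)$, the functional $\Lambda_s$ is positive, and there are sets $E_k$ with $PE_k\to0$ and $\Lambda_sf=\Lambda_s(f\one_{E_k})$ for all $f$.

Since $P$ is in the closure of $\B$, some $\mu=\rho P\in\B\cap V$ has $\mu g<Pg+c-1$. Let $\rho_k$ equal $\rho$ off $E_k$ and $\rho\wedge1$ on $E_k$, and let $z_k=P\rho_k\to1$. The measure $z_k^{-1}\rho_kP$ belongs to $\M$ and is at most $\mu/z_k$. It therefore lies in $\B\cap V$ for large $k$. However,
\[
\Lambda(\rho_k/z_k)\le(\mu g+\Lambda_s1)/z_k\longrightarrow\mu g+1-Pg<c,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:labels}
Under the same hypotheses, there are $X\sim P$ and labels $I_k\in\{0,\dots,r_k\}$, $k\in\N$, on one probability space, such that:
\begin{enumerate}
\item[(i)] $\Pr(I_k=0)=2^{-k}$, and every value of $I_k$ has positive probability;
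\item[(ii)] for $i\ge1$, the law of $X$ given $I_k=i$ belongs to $\B$;
\item[(iii)] the tail $\sigma$-field of $I=(I_k)$ is trivial, also conditionally on any event $\{I_k=i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The labels will be conditionally independent given $X$, with $\Pr(I_k=i\mid X)=\phi_i^k(X)$. Suppose that the functions $\phi^j_i$ have been chosen for $j<k$. For each string $a=(a_1,\dots,a_{k-1})$ let $f_a=\prod_{j<k}\phi^j_{a_j}$, and assume inductively that $Pf_a>0$.

Apply Lemma~\ref{lem:pack} with $\kappa=2^{-k}$ and
\[
V=\{\mu:|\mu f_a/Pf_a-1|<\kappa^2\text{ for all }a\}.
\]
Call the resulting measures and weights $\mu^k_i$ and $w_i^k$. Put $w_0^k=\kappa$ and $\mu_0^k=(P-\sum_{i\ge1}w^k_i\mu^k_i)/\kappa$. Then $|\mu^k_if_a/Pf_a-1|\le\kappa$ for all $i\ge0$. Setting $\phi_i^k=w_i^k\,d\mu_i^k/dP$ gives (i) and (ii), and
\[
\Pr\bigl(I_k=i\mid(I_1,\dots,I_{k-1})=a\bigr)=w_i^k\,\frac{\mu_i^kf_a}{Pf_a}\in[(1-2^{-k})w_i^k,\,(1+2^{-k})w_i^k].
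\]
This continues the induction. It also shows that the law of $I$ is at most $\prod_k(1+2^{-k})<\infty$ times a product measure. Kolmogorov's zero--one law passes to absolutely continuous laws, which gives (iii).
\end{proof}

The next construction is a probabilistic form of cutting and stacking. Take any pair $(X,I)$ with finite-valued labels, and any sequence $H=(H_1\supset H_2\supset\cdots)$ of subsets of $\N$. Put $Z_0=X$ and $Z_s=(I_k)_{k\in H_s}$ for $s\ge1$. This is a Markov chain, because $Z_{s+1}$ is a function of $Z_s$ for $s\ge1$.

Mark a binary tree of height $s$ as follows. The root receives a copy of $Z_s$. Given that a vertex of height $u+1$ has mark $z$, its two children receive independent marks from the law of $Z_u$ given $Z_{u+1}=z$. We call the sequence of marks on the $2^s$ leaves an \emph{$s$-block}. The marks along a branch have the law of $(Z_0,\dots,Z_s)$, and each subtree of height $u$ yields a $u$-block.

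For $n\le2^s$, let $B_{s,n}$ be the law of $n$ consecutive entries of an $s$-block, starting at a uniformly chosen position. It depends on $H$ only through $H_1,\dots,H_s$.

\begin{lemma}\label{lem:tree}
There is a stationary law $P^H$ whose $n$-dimensional marginal is within $n2^{-s}$ of $B_{s,n}$ in total variation whenever $n\le2^s$. Its one-dimensional marginal is the law of $X$. If $\E[\varphi\mid Z_s]\to\E\varphi$ in $L^2$ for every bounded measurable function $\varphi$ of $I$, then $P^H$ is ergodic.
\end{lemma}

\begin{proof}
Let $s'>s$. A random window of length $n$ in an $s'$-block lies inside a single $s$-block with probability at least $1-n2^{-s}$. Given this, it has law $B_{s,n}$. So $B_{s',n}$ is within $n2^{-s}$ of $B_{s,n}$, and these laws converge in total variation. Deleting the first or the last coordinate from $B_{s,n+1}$ gives a law within $(2^s-n+1)^{-1}$ of $B_{s,n}$. The limits are therefore the finite-dimensional laws of a stationary process. Every leaf has the law of $X$.

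For ergodicity, let $f:\Xi^m\to[0,1]$ be Borel, and fix $u\ge1$ with $2^u\ge m$. Let $F$ be the average of $f$ over the windows of length $m$ in a $u$-block. Then $|\E F-P^Hf|\le m2^{-u}$. Write $\varphi(Z_u)$ for the mean of $F$ given the root mark of the block. For $v\ge u$ let
\[
c_v=\operatorname{Var}\E[\varphi(Z_u)\mid Z_v].
\]
By hypothesis $c_v\downarrow0$.

Two distinct $u$-blocks are conditionally independent given the mark of their lowest common ancestor. If that ancestor has height $v$, their values of $F$ have covariance $c_v$. A vertex of height $v$ lies above at most $2^v$ blocks. So the average of $F$ over any $b$ distinct $u$-blocks has variance at most $2^v/b+c_v$.

A window of length $n>2^{u+1}$ contains at least $b_n=n2^{-u}-2$ complete $u$-blocks. The fraction of its subwindows of length $m$ that lie in none of them is at most $m2^{-u}+2^{u+1}/n$. Let $\bar f_n$ be the average of $f$ over all its subwindows. Under every $B_{s,n}$, and hence under $P^H$,
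\[
\E|\bar f_n-P^Hf|\le2m2^{-u}+2^{u+1}/n+(2^v/b_n+c_v)^{1/2}.
\]
Let $n$, then $v$, then $u$ tend to infinity. The ergodic averages of all bounded cylinder functions converge in $L^1$ to constants, so $P^H$ is ergodic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Take $(X,I)$ from Lemma~\ref{lem:labels}. We choose $H$ in rounds. At the start of a round we have integers $s$ and $k$ and sets $H_1\supset\dots\supset H_s\supset[k,\infty)$. Initially $s=0$ and $k=1$.

Continue this finite sequence provisionally by
\[
H'_{s+j}=\{k\}\cup[k+j,\infty),\qquad j\ge1 .
\]
Every set in $H'$ contains $k$, so $I_k$ is constant throughout each tree. Hence $P^{H'}$ is the mixture, with weights $\Pr(I_k=i)$, of the laws built from $(X,I)$ conditioned on $I_k=i$. Each of these laws is ergodic, by Lemma~\ref{lem:labels}(iii), reverse martingale convergence and Lemma~\ref{lem:tree}. For $i\ge1$ its marginal belongs to $\B$. Therefore $\limsup_n\E a_n\le2^{-k}$ under $P^{H'}$.

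Choose $n$, larger than in all earlier rounds, with $\E a_n\le2\cdot2^{-k}$ under $P^{H'}$. Then choose $j\ge1$ with $n2^{-(s+j)}\le2^{-k}$. Keep the provisional sets up to index $s+j$, and start the next round with $s+j$ and $k+j$.

The final sequence $H$ contains the sets $[k,\infty)$ for arbitrarily large $k$. By the same three results, $P_0=P^H$ belongs to $\Erg(P)$. In each round, the $n$-dimensional marginals of $P^H$ and $P^{H'}$ are both within $2^{-k}$ of the same law $B_{s+j,n}$. So $\E a_n\le4\cdot2^{-k}$ under $P_0$. These bounds are summable over the rounds, and the claim follows.
\end{proof}

\subsection{Completeness under Dependence}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Suppose that (a) holds. Let $\B$ be the set of $\mu\in\M$ such that
\begin{equation}\label{eq:bad}
L^K_\mu(N_\eps)>L_\mu(\theta)\qquad\text{for some }\eps>\psi(\mu),\ K\in\N,\ \theta\in\Theta .
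\end{equation}
Statement (b) says that $P$ is not in the $\tau$-closure of $\B$.

The set $\B$ is open under trimming. Indeed, let $\mu$ satisfy \eqref{eq:bad} and let $\mu_k\le(1+\eta_k)\mu$ with $\eta_k\to0$. Then $\psi(\mu_k)\to\psi(\mu)$ and $L_{\mu_k}(\theta)\to L_\mu(\theta)$. The positive measure $(1+\eta_k)\mu-\mu_k$ has mass $\eta_k$, so
\[
L^K_{\mu_k}(N_\eps)\ge(1+\eta_k)L^K_\mu(N_\eps)-\eta_kK .
\]
Hence $\mu_k$ satisfies \eqref{eq:bad} for large $k$.

Put $a_n=\widehat Q_nN_{\psi(\Pn)+r_n}$ for the procedure in (a). Consider an ergodic process whose marginal $\mu$ satisfies \eqref{eq:bad}. By the ergodic theorem, $\psi(\Pn)+r_n<\eps$ eventually, almost surely. Since $L_\mu(N_\eps)>L_\mu(\Theta)$, consistency at $\mu$ gives $\widehat Q_nN_\eps\to0$ in probability. Thus $\E a_n\to0$. On the other hand, $\E a_n\to1$ under every law in $\Erg(P)$. Proposition~\ref{prop:test} now gives (b).

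Suppose that (b) holds, and let $P_0\in\Erg(P)$. By the ergodic theorem and Proposition~\ref{prop:finite}, the bound \eqref{eq:finite} holds a.s.\ for all large $n$. Applying the ergodic theorem along a minimising sequence for $L$ gives $\limsup_nL_n(\Theta)\le L(\Theta)$ a.s. By Fubini's theorem, almost surely $L_n(\theta)\to L(\theta)$ for $\Pi$-almost every $\theta$. So $\Pi$-almost every $\theta$ lies in only finitely many of the sets on the right of \eqref{eq:finite}. Dominated convergence gives (c).

Finally, a consistent procedure satisfies (a) at every $P\in\M$ for every positive constant gauge. Then (c) shows that the total variation posterior is almost surely consistent. Its measurable version from Proposition~\ref{prop:form} is a consistent procedure, so (c) implies (a) for every gauge.
\end{proof}

\subsection{Incompleteness under Independence}
In both examples each observation reveals a hypothesis, as in the Cantor classes of \cite{DS}, and overfitting earns a very small reward, as in \cite{SSSS}. The new ingredient is that a hypothesis which overfits one sample is the correct answer for the next. A penalty would have to increase at every step of such a chain, and we show that it cannot.

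The estimators use the following form of the sample compression bound \cite{LW}.

\begin{lemma}\label{lem:compress}
Let $\ell$ take values in $[0,1]$ and let $n\ge2$. Suppose that each $z\in\Xi$ determines, in a Borel way, a list $C(z)$ of at most $7n$ hypotheses. Let $\hat\theta_n$ be the first minimiser of $L_n$ over $C(X_1),\dots,C(X_n)$. If $L_n(\hat\theta_n)\le L_n(\Theta)+1/n$ for every sample, then \eqref{eq:learn} holds.
\end{lemma}

\begin{proof}
Let $\theta$ be a given entry of $C(X_i)$. Conditionally on $X_i$, the variable $n(L(\theta)-L_n(\theta))-1$ is at most a sum of $n-1$ independent centred variables, each with range at most one. Hoeffding's lemma and the maximal inequality over at most $7n^2$ entries give
\[
\E[L(\hat\theta_n)-L_n(\hat\theta_n)]\le\frac1n+\sqrt{\frac{\log(7n^2)}{2n}} .
\]
Also $\E L_n(\hat\theta_n)\le L(\Theta)+1/n$. Adding the two bounds gives \eqref{eq:learn} for $n\ge2$.
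\end{proof}

For a sample $z$ of size $n$, write $L^z$ for its empirical loss. Given a penalty $R$ and $t=(n\beta)^{-1}$, let
\[
\Phi_t(z)=\inf_Q\{J_{L^z}(Q)+tR(Q)\}.
\]
For a loss with values in $[0,1]$, this lies between $t\inf R$ and $t\inf R+1$. The next inequality is the one that underlies cyclic monotonicity \cite{Roc}.

\begin{lemma}\label{lem:compare}
If $L^z\le L^{z'}$ on $\Theta$, then $\Phi_t(z)\le\Phi_t(z')$. Moreover, every minimiser $Q$ for the sample $z'$ satisfies
\[
0\le\int(L^{z'}-L^z)\,dQ\le\Phi_t(z')-\Phi_t(z).
\]
\end{lemma}

\begin{proof}
The first claim is immediate. For the second, use $Q$ as a competitor in the definition of $\Phi_t(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DF}]
Let $\mathbb A$ be the set of arrays in $[0,1]^{\N\times\N}$ with distinct entries. It is a $G_\delta$ set, hence Polish. Let $\mathfrak m$ be the law of an array of independent uniform entries, and let $\sigma$ delete the first row. For $v\in\mathbb A$ the arrays $v,\sigma v,\sigma^2v,\dots$ are distinct. Define a classifier $f_v:[0,1]\to\mathbb A$ by
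\[
f_v(x)=\begin{cases}\sigma^kv&\text{if $x$ occurs in row $k$ of $v$},\\ v&\text{if $x$ does not occur in $v$}.\end{cases}
\]
Let $\Xi=[0,1]\times\mathbb A$ and $\Theta=\mathbb A\times\N$, and put
\[
\ell\bigl((v,j),(x,y)\bigr)=\begin{cases}1&\text{if }y\ne f_v(x),\\ 1/j&\text{if }y=f_v(x)=v,\\ 0&\text{if }y=f_v(x)\ne v.\end{cases}
\]
This loss is Borel. Under $P_u$, let $x$ be uniform and $y=u$. Then $L(u,j)=1/j$, while $L(v,j)=1$ for $v\ne u$. In particular $L(\Theta)=0$.

For (i), let $C(x,y)=\{(y,n)\}$. Fix a sample $(x_i,y_i)_{i\le n}$ and a hypothesis $(v,j)$. Call $i$ \emph{correct} if $y_i=f_v(x_i)$. If no index is correct, then $L_n(v,j)=1$ and any candidate does as well. Otherwise each correct index has $y_i=\sigma^{k_i}v$ for some $k_i\ge0$. Let $k$ be the least $k_i$ and put $u=\sigma^kv$, so that $(u,n)$ is a candidate.

If $k_i>k$, then $x_i$ occurs in row $k_i-k$ of $u$. If $k_i=k$, then $x_i$ does not occur in $u$. In both cases $f_u(x_i)=y_i$. Thus $(u,n)$ has loss at most $1/n$ at every correct index, and $(v,j)$ has loss one at every other index. So $L_n(u,n)\le L_n(v,j)+1/n$, and Lemma~\ref{lem:compress} applies.

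For (ii), draw $u\sim\mathfrak m$ and two sequences $\xi=(\xi_i)$ and $\xi'=(\xi'_i)$ of uniform variables, all independently. Let $v$ be the array with first row $\xi$ and $\sigma v=u$. Almost surely $v\in\mathbb A$, and $(v,\xi')$ has the same law as $(u,\xi)$. For each $n$, the samples
\[
z=(\xi_i,u)_{i\le n},\qquad z'=(\xi'_i,v)_{i\le n}
\]
therefore have the same law.

We claim that $L^z\le L^{z'}$. Fix a hypothesis $(w,j)$. If $\sigma^kw\ne v$ for all $k\ge0$, then $L^{z'}(w,j)=1$. If $\sigma^kw=v$, then row $k+1$ of $w$ is $\xi$. So $f_w(\xi_i)=u\ne w$ for all $i$, and $L^z(w,j)=0$. This proves the claim. It also shows that
\begin{equation}\label{eq:strict}
L^{z'}(v,j)-L^z(v,j)\ge1/j>0\qquad\text{for all }j .
\end{equation}

Fix $R\in\mathcal R$ and $t>0$. The objective is jointly Borel in the sample and $Q$. So the sets $\{\Phi_t<a\}$ are analytic, and $\Phi_t$ is universally measurable \cite[Theorem~21.10]{Kec}. The bounded variables $\Phi_t(z)\le\Phi_t(z')$ have the same law, so they are equal almost surely. This holds simultaneously for all $n$, all $R\in\mathcal R$ and all rational $t>0$. Both sides are finite and concave in $t$, hence continuous on $(0,\infty)$. They are therefore a.s.\ equal for every $t>0$.

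By Lemma~\ref{lem:compare} and \eqref{eq:strict}, on this event every minimiser for $z'$ gives zero mass to $\{v\}\times\N$. Its risk under $P_v$ is then one. Finally, $v\sim\mathfrak m$, and given $v$ the observations $(\xi_i',v)$ are i.i.d.\ from $P_v$. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
In this example the infimum of the risk is not attained. The term $1/j$ serves only to exclude ties. If we take $\Theta=\mathbb A$ and the zero--one loss $\one\{y\ne f_v(x)\}$, then $u$ has zero risk under $P_u$ and part (i) is unchanged. The same argument shows that a minimiser for $z'$ is also a minimiser for $z$ and gives no mass to $u$. So if minimisers always exist, almost surely at least one of them has risk one.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $m_k=\lceil\log_2(k+1)\rceil$, and let $\mathcal S_k$ be the family of subsets of $\{1,\dots,m_k\}$ with at most $\sqrt{m_k}$ elements. Then $|\mathcal S_k|\le2(k+1)$. Let $\Theta$ consist of all non-empty finite or infinite sequences $\theta=(\theta_1,\theta_2,\dots)$ with $\theta_k\in\mathcal S_k$. Padding the finite sequences with a blank symbol identifies $\Theta$ with a closed subset of a product of finite sets, so $\Theta$ is compact and metrisable.

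Let $\Xi$ be the set of pairs $(u,x)$, where $u\in\Theta$ has finite length $|u|$ and $x\in\{1,\dots,m_{|u|+1}\}$. Put
\[
\ell\bigl(\theta,(u,x)\bigr)=\begin{cases}1/|u|&\text{if }\theta=u,\\ 0&\text{if $\theta$ strictly extends $u$ and }x\in\theta_{|u|+1},\\ 1&\text{otherwise}.\end{cases}
\]
This depends on only $|u|+1$ coordinates of $\theta$, so it is continuous.

For (i), let $C(u,x)$ consist of $u$ and, if $|u|\le n$, all its one-step extensions. There are at most $2n+5\le7n$ of these. Fix a sample and a hypothesis $\theta$. If no observed sequence is an initial segment of $\theta$, then $L_n(\theta)=1$. Otherwise let $u$ be the longest one that is. If $\theta=u$, then $\theta$ is itself a candidate.

If $\theta\ne u$, let $\theta'=u$ when $|u|>n$, and let $\theta'$ consist of the first $|u|+1$ terms of $\theta$ when $|u|\le n$. At observations whose sequence is not an initial segment of $\theta$, the loss of $\theta$ is one. At all other observations, the loss of $\theta'$ either equals that of $\theta$ or is below $1/n$. So $L_n(\theta')\le L_n(\theta)+1/n$, and Lemma~\ref{lem:compress} applies.

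For (ii), let $P_u$ be uniform on the pairs with first component $u$. Choose $k_0$ with $m_{k_0}\ge n^2$, and any sequence $u^{k_0}$ of length $k_0$. For $k\ge k_0$, draw an i.i.d.\ sample $z^k$ of size $n$ from $P_{u^k}$. Form $u^{k+1}$ by appending to $u^k$ the set of observed values of $x$.

The function $L^{z^k}$ vanishes at $u^{k+1}$ and at all its extensions, while $L^{z^{k+1}}$ equals one at every other hypothesis. Thus $L^{z^k}\le L^{z^{k+1}}$, and the difference at $u^{k+1}$ is $1/(k+1)$. Let $q_k$ be the mass that the posterior for $z^k$ gives to $u^k$. By Lemma~\ref{lem:compare},
\[
\sum_{k>k_0}\frac{q_k}{k}\le\sum_{k>k_0}\bigl(\Phi_t(z^k)-\Phi_t(z^{k-1})\bigr)\le1 .
\]
Since the harmonic series diverges, $\liminf_k\E q_k=0$. Conditioning on $u^k$, we find for every $\delta>0$ arbitrarily long sequences $u$ with $\E\,Q_n\{u\}\le\delta$ under $P_u$.

Under $P_u$ we have $L(u)=1/|u|$, and every other hypothesis has risk at least $1-m_{|u|+1}^{-1/2}$. The expected excess risk is therefore at least
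\[
(1-\delta)\bigl(1-m_{|u|+1}^{-1/2}\bigr)-1/|u|,
\]
which can be made arbitrarily close to one.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
Under Assumptions~\ref{asp:loss} and~\ref{asp:type}, and with ergodic dependence left unspecified, the total variation posterior achieves for every prior whatever consistency, and whatever rate in the sense of Definition~\ref{def:rate}, any consistent procedure can achieve. Under independence, there are learnable problems on which no divergence, prior, variational family or learning rate makes GVI work. The obstruction there lies in the form of the objective: a linear data term added to a penalty.

Several questions remain. Theorem~\ref{thm:complete} treats losses of one observation at a time. Our construction does not preserve the joint law of neighbouring observations, so the likelihoods of Markov models need a different argument. The theorem concerns risk and makes no claim about the coverage of credible sets. Finally, the examples in Theorems~\ref{thm:DF} and~\ref{thm:uniform} are purpose-built, and it would be useful to characterise the losses for which GVI is complete under independence.

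\end{document}
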